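# Tight Bounds for Streaming Maximization under Planarity and Related Minor-Closed Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Planarity is a basic example of a 3-set system constraint. For every constant $\alpha\neq 2$, we determine the memory that a streaming algorithm with unrestricted running time needs in order to find an $\alpha$-approximate maximum weight planar subgraph of an $n$-vertex graph. Up to polylogarithmic factors, the answer is $n$ for $\alpha\ge 3$, $n^{3/2}$ for $2<\alpha<3$, and $n^2$ for $\alpha<2$. The algorithms are deterministic and make one pass. The lower bounds are unconditional, and hold for randomized algorithms that make polylogarithmically many passes over a randomly ordered stream.

The same method gives the trade-off for outerplanar subgraphs and for subgraphs of any fixed treewidth $k\ge2$. In the latter case, the ratio drops to $1+(k-1)/j+\varepsilon$ at space $\tilde\Theta(n^{2-1/j})$ for $j=1,\dots,k$.

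Finally, for every proper addable minor-closed class of edge density $k$, we find the best ratios that semi-streaming algorithms with polylogarithmically many passes can approach. They are $k$ for linear objectives and $1/(1-e^{-1/k})$ for monotone submodular objectives.

## 1 Introduction

A common way to summarize a large network is to keep a valuable subgraph with a simple structure, such as one that is planar or has small treewidth. Formally, we are given a graph $(V,E)$ with $n$ vertices, a class of graphs $\mathcal G$, and an objective $f\colon 2^E\to\mathbb R_{\ge0}$. We look for a feasible edge set whose value is close to
$$\mathrm{OPT}=\max\{f(S): S\subseteq E,\ (V,S)\in\mathcal G\}.$$
We consider linear objectives, given by edge weights, and monotone submodular objectives.

Many such constraints are *$k$-set systems*: the maximal feasible subsets of any set differ in size by a factor of at most $k$. Offline, the greedy algorithm then has ratio $k$ for linear objectives and $k+1$ for monotone submodular ones [9, 14].

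Haba, Kazemi, Feldman and Karbasi [15] gave the first streaming algorithm for submodular maximization over arbitrary $k$-set systems, with ratio $O(k^2\log k)$. One of their applications is selecting a planar subgraph from a stream of edges. It rests on the observation, which they credit to Chekuri, that planarity is a 3-set system.

A guarantee for all $k$-set systems does not tell us what is possible for a particular constraint, and neither does a lower bound for a specially constructed one. For planarity, a maximum weight spanning forest is a 3-approximation and needs only $n$ stored edges. Storing all the edges allows an exact solution. We ask what can be achieved between these extremes.

We show that there is exactly one intermediate regime. The following table gives the number of bits needed to output an $\alpha$-approximate maximum weight planar subgraph (Theorem 12).

| Ratio | Space |
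|---|---|
| $\alpha\ge 3$ | $\tilde\Theta(n)$ |
| $2<\alpha<3$ | $\tilde\Theta(n^{3/2})$ |
| $1\le\alpha<2$ | $\tilde\Theta(n^2)$ |

The table is the same for deterministic single-pass algorithms on adversarial streams and for randomized algorithms with polylogarithmically many passes on randomly ordered streams. In particular, with $n^{1.49}$ bits, no such algorithm beats the ratio of a spanning forest by a constant. This holds even for unit weights.

Planarity is a special case of a longer staircase. For subgraphs of treewidth at most $k$, space $\tilde O(n^{2-1/j})$ gives ratio $1+(k-1)/j+\varepsilon$ for $j=1,\dots,k$. Beating $1+(k-1)/j$ requires the space of the next step, and beating the last step requires quadratic space. We get analogous results for outerplanar graphs and for $K_h$-minor-free graphs with $4\le h\le 7$.

In the semi-streaming regime, where the space is $\tilde O(n)$, we can treat more constraints and submodular objectives. Let $\mathcal G$ be a proper addable minor-closed class (Definition 1) of edge density $k$. With polylogarithmically many passes, the best ratio that can be approached is $k$ for linear objectives and $1/(1-e^{-1/k})$ for monotone submodular objectives (Theorem 16). For planarity, the latter is about $3.528$. Here the main contribution is the lower bound, as the algorithms use known techniques.

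The algorithm behind the staircase keeps the $O(n^{1-1/j})$ heaviest edges at each vertex. If it discards an edge, then each endpoint has many edges that are at least as heavy. Such vertices can be attached to a few shared hubs, by $j$ edges each, without violating feasibility. Thus, a discarded edge of a forest can be replaced by $j$ stored edges.

For the lower bounds, we hide a good solution among noise edges. An information argument shows that the algorithm finds little of the hidden solution. A graph-theoretic argument shows that the remaining edges contain no good solution. The exponents $2-1/j$ appear because they are the densities at which the noise must contain large bicliques $K_{j,t}$.

Our results concern memory. The staircase ratios below $k$ are obtained by solving the problem exactly on the stored edges, which may take exponential time. Any offline approximation algorithm can be used instead. For planarity, this gives randomized polynomial-time algorithms that store $O(n^{3/2})$ edges and have ratio $21/8+\varepsilon$ for unit weights and $147/50+\varepsilon$ for general weights.

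**Paper Structure.** Section 2 defines the constraints and the model. Section 3 develops the framework used in all our lower bounds. Section 4 proves the trade-off for linear objectives, and Section 5 proves the semi-streaming results.

### 1.1 Related Work

For linear objectives, Crouch and Stubbs [11] gave a single-pass $O(k^2)$-approximation for $k$-set systems. Haba et al. [15] built on their technique to handle submodular objectives. Recent work [4, 24] studies $k$-set systems under random arrival order and proves hardness results using set systems constructed for that purpose. Our lower bounds apply to fixed, explicit constraints.

For monotone submodular objectives over a matroid, Feldman et al. [13] obtained ratio $3.147$ in one pass and $e/(e-1)+\varepsilon$ in several passes; see also [23]. Applying the latter result to forests gives about $4.75$ for planarity, and a multi-pass threshold version of greedy gives $4+\varepsilon$. For another concrete graph constraint, matching, Assadi, Jiang and Xiang [1] recently proved that greedy is optimal among single-pass semi-streaming algorithms.

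Offline, maximum planar subgraph has a $9/4$-approximation [6], and its weighted version has a $72/25$-approximation [7]. We know of no earlier streaming lower bound for approximating either problem beyond the size of the output. Bicliques $K_{2,t}$ were used as building blocks for series-parallel subgraphs in [8]. Kühn, Osthus and Taraz [17] showed that minimum degree $C_\varepsilon\sqrt n$ forces a planar subgraph with $(2-\varepsilon)n$ edges, and our Lemma 7 is a weighted relative of their result.

Section 3 uses the information-theoretic approach to multiparty disjointness of Bar-Yossef et al. [3] and the random allocation of elements to players of Chakrabarti, Cormode and McGregor [10]. Multiparty disjointness has also been used for finding a fixed subgraph in a stream [21] and for the $1-1/e$ hardness of streaming maximum coverage [19]. Our hard submodular objective follows the partition idea used in [19].

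## 2 Preliminaries and Notation

All graphs are simple. We write $A+e$ and $A-e$ for adding and removing an element, and $f(e\mid A)=f(A+e)-f(A)$. The function $f$ is *monotone* if these marginals are non-negative. It is *submodular* if $f(e\mid A)\ge f(e\mid A')$ whenever $A\subseteq A'$ and $e\notin A'$. The rank $\operatorname{rk}(A)$ of an edge set is the size of its largest forest.

**Definition 1.** An *addable class* is a minor-closed class of graphs that contains $K_2$, excludes some graph, and is closed under disjoint union and under gluing two graphs at one vertex. Its *density* and *biclique number* are
$$k=\sup_{H\in\mathcal G,\ |V(H)|\ge2}\frac{|E(H)|}{|V(H)|-1},\qquad b=\max\{j: K_{j,t}\in\mathcal G\text{ for all }t\}.$$

The density is finite by a theorem of Mader [18], and $1\le b\le k$. Throughout, $\mathcal G$ is a fixed addable class. Hidden constants may depend on $\mathcal G$ and on accuracy parameters, and tildes hide polylogarithmic factors.

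**Lemma 2.** *Every feasible set $O$ obeys $|O|\le k\operatorname{rk}(O)$. For non-negative weights $w$, a maximum weight forest of any edge set containing $O$ has weight at least $w(O)/k$.*

*Proof.* For the first claim, apply the definition of $k$ to each component of $O$. For the second, let $O_\theta$ consist of the edges of $O$ of weight at least $\theta>0$. A maximum weight forest has at least $\operatorname{rk}(O_\theta)\ge|O_\theta|/k$ edges of weight at least $\theta$. Now integrate over $\theta$. ∎

Adding an edge between two components preserves feasibility. Hence every maximal feasible subset of $A$ has between $\operatorname{rk}(A)$ and $k\operatorname{rk}(A)$ edges, and the constraint is a $k$-set system (we allow non-integral $k$).

A maximum weight forest can be maintained in one pass by deleting a lightest edge whenever a cycle appears. By Lemma 2, this is a $k$-approximation for linear objectives.

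**Definition 3.** An *$a$-fan* consists of a path and $a$ further vertices, each adjacent exactly to all the vertices of the path. An addable class is *fan-extremal* if its density $k$ is an integer, $k\ge2$, and the class contains every $(k-1)$-fan.

The following classes are fan-extremal. The last row uses Mader's bound [18] of $(h-2)n-\binom{h-1}{2}$ on the number of edges, which holds for $h\le7$ and $n\ge h-1$.

| Class | $k$ | $b$ |
|---|---|---|
| outerplanar | $2$ | $1$ |
| planar | $3$ | $2$ |
| treewidth at most $k$, for $k\ge 2$ | $k$ | $k$ |
| $K_h$-minor-free, for $4\le h\le7$ | $h-2$ | $h-2$ |

**The model.** The vertex set is known in advance. The edges arrive one at a time, in the same order in each of $p$ passes. The algorithm has $s$ bits of memory and free access to random bits. Its output is determined by its final memory state and these bits. Weights and function values are integers of polylogarithmic length, and submodular objectives are accessed through a value oracle.

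An $\alpha$-approximation algorithm outputs a feasible subset $S$ of the input with $\mathbb E f(S)\ge \mathrm{OPT}/\alpha$. For random-order streams, the expectation is also over the order. In our lower bounds, the objective is fixed in advance on all potential edges, so the algorithm may be given its full description.

## 3 A Framework for Hiding a Solution in a Stream

Our hard inputs contain a planted solution made of many small bundles of edges. We show that if each planted bundle could have been in many other places, then an algorithm with small memory misses almost all of them.

**Definition 4.** A *$(t,L)$-planting scheme* consists of:

- a fixed edge set $E_0$;
- a family $\mathcal B$ of *bundles*, which are sets of $t$ edges, disjoint from each other and from $E_0$;
- a non-empty family $\mathcal M$ of $m$-element subsets of $\mathcal B$, such that for all $M\in\mathcal M$ and $B\in M$, at least $L$ bundles $B'$ obey $M-B+B'\in\mathcal M$.

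A scheme defines the following random input. Choose $M\in\mathcal M$ uniformly. For every bundle $B$, independently choose a uniform edge $d_B\in B$ and a fair bit $X_B$. The input consists of:

- the edges of $E_0$;
- all edges of the bundles of $M$, called *planted edges*;
- the edges $d_B$ with $B\notin M$ and $X_B=1$, called *noise edges*.

These edges arrive in a uniformly random order. Note that each bundle contains at most one noise edge.

We write $\mathrm{TV}$ for total variation distance. The next lemma is a form of the cut-and-paste property of communication protocols.

**Lemma 5.** *Let $B$ be partitioned into sets $A_1,\dots,A_T$ of size at most one. Suppose that for every $Z\subseteq B$ we have a distribution of the form $P_Z(\pi)=\prod_i q_i(\pi,Z\cap A_i)$, with $q_i\ge 0$. Then*
$$\mathrm{TV}(P_\varnothing,P_B)\le\sum_{e\in B}\mathrm{TV}(P_\varnothing,P_{\{e\}}).$$

*Proof.* For $\pi$ in the support of $P_\varnothing$, let $r_e(\pi)=P_{\{e\}}(\pi)/P_\varnothing(\pi)$. The product form gives $P_B(\pi)/P_\varnothing(\pi)=\prod_e r_e(\pi)$. Taking expectations over $\pi\sim P_\varnothing$, we get
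$$\mathrm{TV}(P_\varnothing,P_B)=\mathbb E\Big(1-\prod_e r_e\Big)_+\le\sum_e\mathbb E(1-r_e)_+=\sum_e\mathrm{TV}(P_\varnothing,P_{\{e\}}).\qquad∎$$

**Theorem 6.** *For all $t\ge1$ and $\eta\in(0,1)$ there is $\gamma>0$ with the following property. Suppose that a $p$-pass algorithm with $s$ bits of memory outputs at most $\gamma L$ edges, and that $ps\le\gamma L$. On the random input of a $(t,L)$-planting scheme, with probability at least $1-\eta$, its output contains at most $\eta tm$ planted edges.*

*Proof.* We may fix the random bits of the algorithm. Let $B^*$ be a uniformly random bundle of $M$. By Markov's inequality, it suffices to show that the output meets $B^*$ with probability at most $\eta^2$.

Assign each potential edge independently and uniformly to one of $T=\lceil t^2/\eta^2\rceil$ players. Each player shuffles those of its edges that are in the input, and we concatenate the $T$ resulting sequences. This produces a uniformly random order. Let $\Pi$ list the memory states at the end of every player's sequence in every pass. Then $\Pi$ has at most $pTs$ bits and determines the output.

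Call a bundle *split* if its edges are assigned to distinct players. The assignment is independent of $B^*$, so
$$\Pr[B^*\text{ is not split}]\le t^2/(2T)\le\eta^2/2.\tag{1}$$

Now fix the assignment and $M^-=M-B^*$. Conditioned on these, $B^*$ is uniform over the set $\mathcal C=\{B: M^-+B\in\mathcal M\}$, and $|\mathcal C|\ge L$.

Consider the *reference experiment*, in which only $M^-$ is planted and all other bundles contribute noise. Write $d=(d_B)_{B\in\mathcal B}$. For $B\in\mathcal C$ and $Z\subseteq B$, let $P_Z^{B,d}$ be the distribution of $\Pi$ given $d$, when this experiment is modified so that $B$ contributes exactly the edges of $Z$. This distribution does not depend on $d_B$. Given $d$, the distribution of $\Pi$ is:

- $P_B^{B,d}$ in the real experiment conditioned on $B^*=B$;
- $\frac12\big(P_\varnothing^{B,d}+P^{B,d}_{\{d_B\}}\big)$ in the reference experiment.

Let $\delta_B(d)=\mathrm{TV}\big(P^{B,d}_\varnothing,P^{B,d}_{\{d_B\}}\big)$. In the reference experiment, the bits $X_B$ are independent given $d$. Pinsker's inequality and the superadditivity of information therefore give
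$$\sum_{B\in\mathcal C}\tfrac12\,\mathbb E_d[\delta_B(d)^2]\le\sum_{B\in\mathcal C}I(X_B;\Pi\mid d)\le H(\Pi)\le pTs\le T\gamma L.$$
By Cauchy–Schwarz,
$$\frac1{|\mathcal C|}\sum_{B\in\mathcal C}\mathbb E_d[\delta_B(d)]\le\sqrt{2T\gamma}.\tag{2}$$
Let $y_B$ be the probability that the output meets $B$ in the reference experiment. The bundles are disjoint and the output has at most $\gamma L$ edges, so
$$\frac1{|\mathcal C|}\sum_{B\in\mathcal C}y_B\le\gamma.\tag{3}$$

Given $B$, $d$ and $Z$, the players' sequences are independent, because each noise bit affects a single player. Moreover, $\Pi=\pi$ holds exactly when every player's sequence transforms that player's incoming states in $\pi$ into its outgoing states. Hence $P^{B,d}_Z(\pi)$ is a product with one factor per player, and each factor depends on $Z$ only through the edges assigned to that player.

Lemma 5 therefore applies whenever $B$ is split. Since $d_B$ is uniform in $B$, it yields
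$$\mathbb E_d\,\mathrm{TV}\big(P^{B,d}_\varnothing,P^{B,d}_B\big)\le t\,\mathbb E_d[\delta_B(d)].$$
Under $P_\varnothing^{B,d}$, averaged over $d$, the output meets $B$ with probability at most $2y_B$. Thus, for split $B$,
$$\Pr[\text{the output meets }B\mid B^*=B]\le 2y_B+t\,\mathbb E_d[\delta_B(d)].$$
Together with (1), (2) and (3), this shows that the output meets $B^*$ with probability at most $\eta^2/2+2\gamma+t\sqrt{2T\gamma}$. This is at most $\eta^2$ for small enough $\gamma$. ∎

## 4 The Space–Approximation Trade-off for Linear Objectives

### 4.1 The Algorithm

Algorithm 1 takes an integer $2\le j\le b$, an accuracy parameter $\eta\in(0,1/4)$, and an offline $\beta$-approximation algorithm. It uses the values
$$\ell=\Big\lceil\frac{\eta n}{4j^2}\Big\rceil,\qquad C=j\Big(\frac{4j^2\ln(1/\eta)}{\eta}\Big)^{1/j},\qquad D=\lceil Cn^{1-1/j}\rceil.$$
We assume that $n$ is large in terms of $j$ and $\eta$. Otherwise, the entire input can be stored and solved exactly.

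**Algorithm 1.**

1. During the pass, keep a list of the $D$ heaviest edges at each vertex. Let $K$ be the union of the final lists. Call $v$ *full* if its list has $D$ edges. For such $v$, let $N(v)$ be the other endpoints of these edges, and let $\tau_v$ be their smallest weight.
2. Form a graph $K^+$ from $K$ by adding a new vertex $z$, joined to each full vertex $v$ by an edge of weight $j\tau_v$. Find a maximum weight forest $F$ of $K^+$, and root its trees so that $z$ is a root.
3. Draw independent uniform $j$-element subsets $Q_1,\dots,Q_\ell$ of $V$. Call the vertices in their union *hubs*.
4. Start with $S_1=\varnothing$. For each non-hub vertex $v$ that has a parent in $F$:
   - If the parent is not $z$, add the parent edge to $S_1$.
   - If the parent is $z$, look for the first $Q_i$ contained in $N(v)$. If it exists and is disjoint from all the other sampled sets, add the $j$ edges between $v$ and $Q_i$ to $S_1$.
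5. Run the offline algorithm on $K$ to get $S_2$. Return the heavier of $S_1$ and $S_2$.

We first show that the artificial edges at $z$ can be turned into real edges at almost no loss.

**Lemma 7.** *The set $S_1\subseteq K$ is feasible, and $\mathbb E\,w(S_1)\ge(1-2\eta)\,w(F)$.*

*Proof.* The retained parent edges form a rooted forest on $V$. Every hub is a root of this forest, and so is every vertex attached to some $Q_i$. The other edges of $S_1$ form vertex-disjoint graphs of the form $K_{j,t}$ on these roots. So $S_1$ is obtained from disjoint members of $\mathcal G$ by gluing trees at single vertices, and it is feasible.

A given vertex is a hub with probability at most $\ell j/n\le\eta$. Hence each edge of $F$ that avoids $z$ is retained with probability at least $1-\eta$.

Now let $v$ be a child of $z$. Each $Q_i$ lies in $N(v)$ with probability $x=\binom Dj/\binom nj$, and
$$\frac{(C/j)^j}{n}\le\Big(\frac D{jn}\Big)^j\le x\le\frac Dn\le\frac12 .$$
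The probability that none of them does is at most $e^{-\ell x}\le\eta$.

Condition on the first index $i$ with $Q_i\subseteq N(v)$, and on $Q_i$. This changes the distribution of any other sampled set at most by conditioning it on an event of probability $1-x\ge 1/2$. So each other set meets $Q_i+v$ with probability at most $2j(j+1)/n$, and some other set does so with probability at most $2j(j+1)\ell/n\le\eta$.

Thus, with probability at least $1-2\eta$, the vertex $v$ contributes $j$ edges of total weight at least $j\tau_v$. Summing over the edges of $F$ proves the lemma. ∎

**Lemma 8.** *Every feasible set $O$ of input edges obeys $w(O\cap K)+j\,w(O\setminus K)\le k\,w(F)$.*

*Proof.* Multiply the weights of the edges of $O\setminus K$ by $j$. By Lemma 2, $O$ contains a forest whose modified weight is at least $1/k$ times the left-hand side. Root this forest.

If the parent edge $e$ of a vertex $v$ is not in $K$, then $v$ is full and $w(e)\le\tau_v$. Replace every such edge by $vz$. The result is a forest of $K^+$ whose weight is at least the modified weight of the original forest. ∎

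**Corollary 9.** *For every addable class, $2\le j\le b$ and $\varepsilon>0$, Algorithm 1 with a small enough $\eta$ makes one pass, stores $O(n^{2-1/j})$ edges, and has ratio $\frac{k+(j-1)\beta}{j}+\varepsilon$. Solving the problem exactly on $K$ gives a deterministic algorithm with ratio $1+\frac{k-1}{j}+\varepsilon$.*

*Proof.* For an optimal set $O$, Lemmas 7 and 8 give
$$\mathrm{OPT}=\frac{w(O\cap K)+j\,w(O\setminus K)}{j}+\frac{j-1}{j}\,w(O\cap K)\le\frac{k\,\mathbb E\,w(S_1)}{j(1-2\eta)}+\frac{(j-1)\beta}{j}\,\mathbb E\,w(S_2).$$
This proves the first claim. An optimal feasible subset of $K$ is at least as heavy as every possible $S_1$, which gives the second claim with $\beta=1$. ∎

The exact solution can be found by enumeration within the same space bound. For planarity, taking $j=2$ and $\beta=9/4$ or $\beta=72/25$ gives the polynomial-time ratios stated in the introduction.

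### 4.2 The Lower Bound

We need the following counting lemma. Arguments of this kind are standard for minor-closed classes; see, for example, [20].

**Lemma 10.** *Let $J\in\mathcal G$ be bipartite with sides $X$ and $Y$, and let $r\ge2$. Suppose that every vertex of $Y$ has degree at least $r$, and that any $r$ vertices of $X$ have at most $t_0$ common neighbors. Then $J$ has at most $C_0|X|$ edges, where $C_0=k(k+1+4^kt_0)$.*

*Proof.* Build a graph $A$ on $X$, initially without edges, by scanning $Y$. If the current vertex has two neighbors that are not yet adjacent in $A$, join one such pair. The final graph $A$ is a minor of $J$, so at most $k|X|$ vertices of $Y$ add an edge.

The neighborhood of every other vertex of $Y$ is a clique of $A$, and hence contains an $r$-clique. Every subgraph of $A$ has a vertex of degree less than $2k$. Deleting such vertices one at a time shows that $A$ has at most $4^k|X|$ non-empty cliques. Each $r$-clique lies in at most $t_0$ neighborhoods, so $|Y|\le(k+4^kt_0)|X|$. Finally, $J$ has at most $k(|X|+|Y|)$ edges. ∎

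We also use the bipartite norm graphs of Kollár, Rónyai and Szabó [16]. For every $r\ge2$ and prime power $q$, there is a regular bipartite graph with $q^r$ vertices on each side and degree $(q^r-1)/(q-1)$, in which any $r$ vertices on one side have at most $r!$ common neighbors.

Our hard instance has long paths with edges of weight $j$, and the planted edges complete these paths to fans. An algorithm that misses the planted edges can still cut the paths into segments and attach the segments to hubs by noise edges. However, each cut loses weight $j$, and almost no segment can gain more than $j$.

**Lemma 11.** *Let $\mathcal G$ be an addable class containing all $a$-fans, where $a\ge1$. Let $1\le j\le b$ and $\varepsilon>0$. Every randomized algorithm with ratio $1+a/j-\varepsilon$ obeys*
$$ps=\Omega\big(n^{2-1/(j+1)}\big)\ \text{ if } j<b,\qquad ps=\Omega(n^2)\ \text{ if } j=b.$$
*This holds even for random-order streams with weights in $\{1,j\}$. For unit weights, the same bounds hold for ratio $(1+a)/j-\varepsilon$.*

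*Proof.* Let $r=j+1$. If $j<b$, let $t_0=r!$. If $j=b$, choose $t_0$ with $K_{r,t_0}\notin\mathcal G$. Let $C_0$ be as in Lemma 10. Fix a small $\eta>0$, and put
$$\lambda=\frac{\eta}{4a},\qquad c=\Big\lceil\frac{2C_0}{\lambda\eta}\Big\rceil .$$
Let $Q=q^r$, where $q$ is the largest power of two with $(c+1)q^r\le n$. Then $Q=\Theta(n)$.

*The scheme.* Start with a $\Delta$-regular bipartite graph that has $Q$ vertices on each side. If $j<b$, use the norm graph, so $\Delta\ge Q^{1-1/r}$. If $j=b$, use the complete bipartite graph, so $\Delta=Q$. Call the right vertices *hubs*.

Keep each left vertex independently with probability $\lambda$. By Chernoff bounds, for large $n$ we can fix an outcome in which $N\ge\lambda Q/2$ left vertices remain and every hub has degree at most $2\lambda\Delta$.

Replace each remaining left vertex by a path on $c$ vertices. The path edges form $E_0$ and have weight $\omega$, where $\omega=j$ for the first claim and $\omega=1$ for the second. For each adjacent pair of a path and a hub, the $c$ edges between them form a bundle. These edges have weight one. Add isolated vertices to reach $n$ vertices.

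Call a set of bundles *admissible* if it uses each path at most $a$ times and each hub at most once. Let $\mathcal M$ consist of the admissible sets of size $m=\lfloor(1-\eta)aN\rfloor$.

Consider an admissible set of size less than $m$. At least $\eta N$ paths are used fewer than $a$ times, and these paths belong to at least $\eta N\Delta$ bundles. At most $2\lambda\Delta m\le\eta N\Delta/2$ bundles involve a used hub. So the set can be extended in at least $L=\eta N\Delta/2$ ways. Hence $\mathcal M$ is non-empty, and we have a $(c,L)$-planting scheme with $L=\Omega(n\Delta)$.

*The optimum.* The paths and the planted edges form a disjoint union of subgraphs of $a$-fans. Since $c\ge1/\eta$, for large $n$ we get
$$\mathrm{OPT}\ge\omega(c-1)N+cm\ge(1-2\eta)(\omega+a)\,cN.\tag{4}$$

*Solutions without planted edges.* Let $S'$ be a feasible set of path edges and noise edges. Its path edges divide the $cN$ path vertices into some number $\sigma$ of segments, counting single vertices. These edges have total weight $\omega(cN-\sigma)\le j(cN-\sigma)$.

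Contract every segment. There is at most one noise edge between any path and any hub, so no parallel edges arise. We get a bipartite graph in $\mathcal G$, between segments and hubs, whose edges are exactly the noise edges of $S'$.

In this graph, any $r$ hubs have at most $t_0$ common neighbors. For $j=b$, this holds because $K_{r,t_0}\notin\mathcal G$. For $j<b$, segments adjacent to the same hub lie on different paths, so it follows from the property of the norm graph.

The segments of degree at most $j$ are incident to at most $j\sigma$ edges. By Lemma 10, the other segments are incident to at most $C_0Q\le2C_0N/\lambda\le\eta cN$ edges. Therefore,
$$w(S')\le j(cN-\sigma)+j\sigma+\eta cN=(j+\eta)\,cN.\tag{5}$$

*The algorithm's output.* Let $\gamma$ be given by Theorem 6 for $t=c$, and suppose that $ps\le\gamma L$. The output $S$ has at most $kn\le\gamma L$ edges when $n$ is large. So with probability at least $1-\eta$, it has at most $\eta cm\le\eta a\,cN$ planted edges. By (4) and (5),
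$$\mathbb E\Big[\frac{w(S)}{\mathrm{OPT}}\Big]\le\frac{j+(a+1)\eta}{(1-2\eta)(\omega+a)}+\eta .$$
For small enough $\eta$, this contradicts the ratio $(\omega+a)/j-\varepsilon$. Hence $ps>\gamma L=\Omega(n\Delta)$. ∎

For fan-extremal classes, the upper and lower bounds meet.

**Theorem 12.** *Let $\mathcal G$ be fan-extremal with density $k$ and biclique number $b$, and let $R_j=1+(k-1)/j$. For a constant $\alpha$, the space complexity of finding an $\alpha$-approximate maximum weight subgraph in $\mathcal G$, with unrestricted running time and at most polylogarithmically many passes, is*
$$\begin{cases}\tilde\Theta(n)&\text{if }\alpha\ge R_1=k,\\ \tilde\Theta(n^{2-1/j})&\text{if }R_j<\alpha<R_{j-1}\text{ and }2\le j\le b,\\ \tilde\Theta(n^2)&\text{if }1\le\alpha<R_b.\end{cases}$$
*The upper bounds hold for deterministic single-pass algorithms in any arrival order. The lower bounds hold for randomized algorithms in random order.*

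*Proof.* The three upper bounds come from a maximum weight forest, Corollary 9, and storing the input. The second and third lower bounds follow from Lemma 11 with $a=k-1$, applied to $j-1$ and to $b$, respectively.

For the first lower bound, let the input be a uniformly random matching of size $\lfloor n/2\rfloor$. With constant probability, the algorithm must output $\Omega(n)$ of its edges. For fixed random bits there are at most $2^s$ possible outputs, and a fixed set of $\Omega(n)$ edges lies in the matching with probability $n^{-\Omega(n)}$. Hence $s=\Omega(n\log n)$. ∎

## 5 Semi-Streaming Ratios for All Addable Classes

We now allow any addable class and monotone submodular objectives. For the upper bound, we run the accelerated continuous greedy algorithm of Badanidiyuru and Vondrák [2] over forests. The only change in the analysis is that every round is compared with the entire optimal solution.

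**Lemma 13.** *For every $\varepsilon>0$, there is a deterministic semi-streaming algorithm with $O(\log n)$ passes and ratio $1/(1-e^{-1/k})+\varepsilon$ for non-negative monotone submodular objectives.*

*Proof.* Let $q$ be a large constant integer, and let $\eta=1/q$. In one pass, compute $\theta_0=\max_e f(e\mid\varnothing)\le\mathrm{OPT}$. If $\theta_0=0$, the empty set is optimal. Otherwise, use the thresholds $\theta_0,(1-\eta)\theta_0,\dots$, ending with the first one that is at most $\eta\theta_0/(kn)$.

We build forests $F_1,\dots,F_q$, initially empty, one after another. At any time, let $R$ be the union of random samples of the forests, where each edge of each forest is sampled independently with probability $1/q$.

To build $F_i$, make one pass for each threshold $\theta$, in decreasing order. Add an edge $e\notin F_i$ if $F_i+e$ is a forest and $\mathbb E f(e\mid R)\ge\theta$. Let $\mu(e)$ be this expectation at the time of the addition. At the end, output the best forest contained in $\bigcup_iF_i$. The algorithm stores at most $qn$ edges, and both the expectations and the output can be computed by enumeration in $\tilde O(n)$ space.

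Let $v_i=\mathbb Ef(R)$ after round $i$. Adding $e$ increases $\mathbb Ef(R)$ by $\mu(e)/q$, so
$$q(v_i-v_{i-1})=\sum_{e\in F_i}\mu(e).$$
Let $O$ be optimal, and let $w(e)=\mathbb Ef(e\mid R)$ at the end of round $i$. Monotonicity and submodularity give $w(O)\ge\mathrm{OPT}-v_i$.

Marginals only decrease over time. So after the pass with threshold $\theta$, the forest $F_i$ connects the endpoints of every edge with $w(e)\ge\theta$. By Lemma 2,
$$|\{e\in O:w(e)\ge\theta\}|\le k\,|\{e\in F_i:\mu(e)\ge\theta\}|.$$
Round each $w(e)$ down to a threshold, or to zero if it is below all thresholds. Since $|O|\le kn$, summing over the thresholds gives
$$kq(v_i-v_{i-1})\ge(1-\eta)\,w(O)-\eta\theta_0\ge A-v_i,\qquad\text{where }A=(1-2\eta)\,\mathrm{OPT}.$$
Thus $A-v_i\le(A-v_{i-1})/(1+\frac1{kq})$. As $v_0\ge0$, we get
$$v_q\ge A\Big(1-\big(1+\tfrac1{kq}\big)^{-q}\Big)\ge\big(1-e^{-1/k}-O(\eta)\big)\,\mathrm{OPT}.$$

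The final $R$ contains each edge $e$ independently with probability at most $x_e$, where $x=\frac1q\sum_i\mathbf 1_{F_i}$ lies in the forest polytope. By pipage rounding [9], for any point $x$ of a matroid polytope, some independent set in its support has value at least the expected value of sampling independently according to $x$. By monotonicity, the output therefore has value at least $v_q$. ∎

For the lower bound, we use noise without short cycles. The next lemma, whose idea goes back to Thomassen [22], shows that feasible subsets of such noise are barely larger than forests.

**Lemma 14.** *For every $\eta>0$ there is $g$ such that every $n$-vertex graph in $\mathcal G$ without cycles of length at most $g$ has at most $(1+\eta)n$ edges.*

*Proof.* Let $\ell=\lceil k/\eta\rceil$ and $g=8\ell+2$. It suffices to consider a connected graph with at least $\ell$ vertices, since smaller components are trees.

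Choose a maximal set of centers at pairwise distances greater than $2\ell$. A breadth-first search from all the centers partitions the vertices into trees of depth at most $2\ell$. Each tree contains the ball of radius $\ell$ around its center, so there are at most $n/\ell$ trees.

By the choice of $g$, the trees are induced subgraphs, and at most one edge joins any two of them. Contracting the trees gives a graph in $\mathcal G$, which has at most $kn/\ell\le\eta n$ edges. The trees themselves have fewer than $n$ edges. ∎

A *cycle of length $i\ge2$* in a hypergraph consists of distinct vertices $u_1,\dots,u_i$ and distinct hyperedges $h_1,\dots,h_i$, where each $h_x$ contains $u_x$ and $u_{x+1}$, cyclically. The next lemma uses the classical deletion method [12].

**Lemma 15.** *Fix $r,g\ge2$ and $\eta>0$. For large $N$, there is an $r$-partite $r$-uniform hypergraph with parts of size $N$ that has the following properties. It has no cycle of length at most $g$, and any choice of at least $\eta N$ vertices from every part contains at least $\frac14\eta^rN^{1+1/(2g)}$ hyperedges.*

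*Proof.* Let $d=N^{1/(2g)}$, and include each possible hyperedge independently with probability $d/N^{r-1}$. A fixed choice of vertices contains fewer than $\eta^rNd/2$ hyperedges with probability at most $\exp(-\eta^rNd/8)$. There are at most $2^{rN}$ choices, so with probability $1-o(1)$ this happens for none of them.

The expected number of cycles of length $i$ is at most $(rN)^i(d/N)^i=(rd)^i$. So with probability $1-o(1)$, there are at most $N$ cycles of length at most $g$. Deleting one hyperedge from each of them proves the lemma. ∎

**Theorem 16.** *Let $\mathcal G$ be an addable class of density $k$, and let $\varepsilon>0$. Semi-streaming algorithms achieve ratio $k$ for linear objectives in one pass, and ratio $1/(1-e^{-1/k})+\varepsilon$ for monotone submodular objectives in $O(\log n)$ passes.*

*Conversely, there is $\delta>0$ such that for large $n$, even in random order, no randomized algorithm with $ps\le n^{1+\delta}$ has*

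- *ratio $k-\varepsilon$ for unit weights, or*
- *ratio $1/(1-e^{-1/k})-\varepsilon$ for monotone submodular objectives.*

*Proof.* The upper bounds follow from Lemmas 2 and 13.

For the lower bounds, fix a small $\eta>0$. Choose $H\in\mathcal G$ with $c$ vertices and $t$ edges such that $t\ge(1-\eta)kc$ and $t\ge1/\eta$. Such a graph is obtained by gluing many copies of a graph of nearly maximum density at one vertex. Let $g$ be given by Lemma 14.

Take the hypergraph of Lemma 15 with parts $V_0,V_1,\dots,V_c$ of size $N=\lfloor n/c\rfloor$. The input graph has the vertices $V_1\cup\dots\cup V_c$, padded with isolated vertices. The part $V_0$ is used only to define the objective.

For each hyperedge $h$, let the bundle $B_h$ be the edge set of a copy of $H$ on $h\setminus V_0$. These bundles are disjoint because the hypergraph has no cycle of length two. Let $E_0=\varnothing$, and let $\mathcal M$ correspond to the sets of $m=\lfloor(1-\eta)N\rfloor$ pairwise disjoint hyperedges.

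Fewer than $m$ disjoint hyperedges leave at least $\eta N$ vertices uncovered in every part. By Lemma 15, we therefore have a $(t,L)$-planting scheme with $L=\Omega(n^{1+1/(2g)})$.

Let $\delta=1/(3g)$, and suppose that $ps\le n^{1+\delta}$. By Theorem 6, with probability at least $1-\eta$, the output $S$ has at most $\eta tm$ planted edges. We assume this event below; its failure adds at most $\eta$ to the expected fraction of $\mathrm{OPT}$ obtained.

Let $S'$ consist of the noise edges of $S$. They come from distinct hyperedges, so a cycle in $S'$ gives a cycle of the same length in the hypergraph. By Lemma 14,
$$|S'|\le(1+\eta)\,cN.\tag{6}$$

The planted edges form disjoint copies of $H$, so they are feasible. For unit weights, this gives $\mathrm{OPT}\ge tm$, and hence
$$\frac{|S|}{\mathrm{OPT}}\le\frac{(1+\eta)cN}{tm}+\eta\le\frac1k+O(\eta).$$

For the submodular bound, use the objective
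$$f(A)=t\sum_{v\in V_0}\Big[1-\prod_{h\ni v}\Big(1-\frac{|A\cap B_h|}{t}\Big)\Big].$$
If we mark one uniformly random edge in each bundle $B_h$ with $h\ni v$, then the bracketed term is the probability that $A$ contains a marked edge. So $f$ is a weighted coverage function, and in particular it is monotone and submodular. The planted edges have total value $tm$, and each single edge has value at most one. Thus $\mathrm{OPT}\ge tm$ and $f(S)\le f(S')+\eta tm$.

Let $x_v$ be the number of edges of $S'$ whose hyperedge contains $v\in V_0$, so that $\sum_vx_v=|S'|$. Since $S'$ has at most one edge in each bundle, concavity and (6) give
$$f(S')=t\sum_{v\in V_0}\big[1-(1-1/t)^{x_v}\big]\le tN\big[1-(1-1/t)^{(1+\eta)c}\big]\le tN\big[1-e^{-1/k}+O(\eta)\big].$$
The last step uses $1-1/t\ge e^{-1/(t-1)}$ and the choice of $H$. Hence $f(S)/\mathrm{OPT}\le1-e^{-1/k}+O(\eta)$. Taking $\eta$ small enough proves both lower bounds. ∎

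## 6 Conclusion

For planarity and the other fan-extremal classes, we have determined the space needed for every constant approximation ratio with linear objectives, apart from the boundary values $R_2,\dots,R_b$. For all addable classes, we have determined the multi-pass semi-streaming thresholds for linear and monotone submodular objectives.

Three questions remain open for planarity:

1. What is the best ratio in subquadratic space for unit weights? Our results place it between $3/2$ and $2$.
2. What is the best ratio in $\tilde O(n^{3/2})$ space and polynomial time? This is tied to the offline problem, for which see [5, 6, 7].
3. What is the best single-pass semi-streaming ratio for monotone submodular objectives? Theorem 16 gives the lower bound $1/(1-e^{-1/3})$, but our matching algorithm uses $O(\log n)$ passes.
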